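\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bPhi}{\bm{\Phi}}

\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{I-MMSE relations in random linear estimation:\\ a short proof by Stam's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gaussian random linear estimation, the derivative of the mutual information with respect to the measurement rate is an explicit logarithmic function of the minimum mean-square error. Reeves and Pfister proved this relation with a conditional central limit theorem, and Barbier and Macris with a sub-extensive interpolation in a perturbed model. We give a short proof from textbook tools. The information carried by one measurement is bounded from above by the Gaussian maximum entropy property and from below by Stam's inequality. One integration by parts and one likelihood ratio show that the two bounds have the same limit. The same argument yields the companion relation for the signal-to-noise ratio, which Barbier and Macris need as an input. We obtain the measurement rate relation for every noise variance, as they conjectured.
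\end{abstract}

\section{Introduction}
In random linear estimation (RLE) a signal has to be recovered from noisy random projections. The model is common to compressed sensing, code division multiple access and sparse superposition codes. Its asymptotic mutual information (MI) depends on the signal-to-noise ratio (snr) and on the measurement rate, and both derivatives can be expressed through the minimum mean-square error (MMSE) of the signal. Such formulas are called I-MMSE relations, after the identity of Guo, Shamai and Verd\'u~\cite{GSV}.

The relation for the measurement rate has two direct proofs. Reeves and Pfister~\cite{RP} treat scalar signal components. They show that the posterior decouples, that its variance concentrates, and that a new measurement is conditionally Gaussian in the sense of relative entropy. Barbier and Macris~\cite{BM} allow vector components. They add a side channel, switch on a sub-extensive set of measurements by interpolation, and remove the side channel by exchanging limits. Their argument imports from~\cite{BMDK} both an overlap concentration theorem and the snr relation. One can also go through the replica formula of Tanaka~\cite{Tanaka}, for instance as proved by adaptive interpolation~\cite{adaptive,GLM}, which again requires a perturbed model and overlap concentration.

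This note proves the theorem of~\cite{BM} without interpolation, side channel, central limit theorem or replica formula. The entropy of a real random variable lies between a function of its Fisher information and a function of its variance. For one measurement given the others, the Fisher information is expressed by the overlap $Q$ of two residuals, and the variance by the squared distance $D$ of two posterior samples. These obey an exact identity, $\EE[Q(\Delta+D)]=\Delta$, where $\Delta$ is the noise variance. The two entropy bounds therefore meet as soon as $Q$ concentrates, and we prove this concentration directly. No lemma of \cite{RP,BM,BMDK} is used in the argument.

Several ingredients come from earlier work. The upper bound on the information of one measurement, and the monotonicity of this information, are in~\cite{RP,RPsurvey}. Our integration by parts is the one of~\cite{BMDK} and \cite[sec.~IV-B]{BM}, written in a symmetric form that leaves no error term. The idea of avoiding a side channel by concentrating an overlap in measurement space is from \cite[sec.~IX]{BMDK}. That differentiability of a free energy forces concentration is a classical principle~\cite{Ellis}; see~\cite{ChenIssa} for Bayesian inference. Free energy concentration for RLE is known in several forms \cite{KM,RP,BMDK,GLM}, and so is the link between residuals and Fisher information~\cite{GSV,ChengBarber}. To our knowledge, the new steps are the use of Stam's inequality~\cite{Stam} to obtain the matching lower bound, and the likelihood ratio proof that $Q$ concentrates.

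\section{Random linear estimation: Setting and results}
\subsection{Gaussian random linear estimation}
The signal $\bS\in\mathbb{R}^N$, $N=LB$, consists of $L$ independent sections $\bS_l\in\mathbb{R}^B$ with law $p_0$. We write $P_0=p_0^{\otimes L}$ and assume $\EE\|\bS_1\|^4<\infty$. This covers the \emph{discrete priors} of~\cite{BM}, which have finite support. One observes $\bPhi\in\mathbb{R}^{M\times N}$ and
\begin{equation}\label{model}
\bY=\bPhi\bS+\sqrt{\Delta}\,\bZ .
\end{equation}
The entries $\Phi_{\mu j}\sim\mathcal N(0,1/L)$ and $Z_\mu\sim\mathcal N(0,1)$ are independent of each other and of $\bS$. We take $M=\lfloor\alpha N\rfloor$ and let $L\to\infty$, keeping $B$, $p_0$, the measurement rate $\alpha>0$ and $\Delta>0$ fixed.

The \emph{residual} of a vector $\bx\in\mathbb{R}^N$ is
\begin{equation}\label{residual}
\br(\bx):=\frac{\bY-\bPhi\bx}{\sqrt\Delta}=\bZ+\frac{\bPhi(\bS-\bx)}{\sqrt\Delta}.
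\end{equation}
The posterior is $\mathcal Z^{-1}e^{-\|\br(\bx)\|^2/2}P_0(d\bx)$, where
\[
\mathcal Z:=\int P_0(d\bx)\,e^{-\|\br(\bx)\|^2/2}.
\]
The density of $\bY$ given $\bPhi$, evaluated at $\bY$, is $(2\pi\Delta)^{-M/2}\mathcal Z$. Given $(\bPhi,\bS,\bZ)$, let $\bX$ be drawn from the posterior. The bracket $\langle-\rangle$ averages over $\bX$ only, and $\EE$ averages over everything, including $\bX$.

\subsection{I-MMSE relations}
With $h$ denoting differential entropy, the MI is
\begin{equation}\label{MI}
I_M:=I(\bS;\bY|\bPhi)=h(\bY|\bPhi)-\frac M2\ln(2\pi e\Delta).
\end{equation}
The MI and the MMSE per section are
\[
i_L:=\frac{I_M}{L},\qquad E_L:=\frac1L\,\EE\|\bS-\langle\bX\rangle\|^2\le\EE\|\bS_1\|^2 .
\]
Both relations are statements about $i(\alpha,\Delta):=\lim_{L\to\infty}i_L$. As in~\cite{BM}, the existence of this limit for all $\alpha,\Delta>0$ is part of the setting. For discrete priors it is known, see \cite[Theorem~5]{KM} and \cite[Remark~4.2]{BMDK}. For other priors we assume it, or pass to a subsequence as in Remark~\ref{rem:subseq}.

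Raising $\Delta$ amounts to adding independent noise to $\bY$. Hence $I_M$ is non-increasing in $\Delta$, while $h(\bY|\bPhi)$ and $E_L$ are non-decreasing. By~\eqref{MI}, for $\Delta<\Delta'$,
\begin{equation}\label{lip}
0\le i(\alpha,\Delta)-i(\alpha,\Delta')\le\frac{\alpha B}{2}\ln\frac{\Delta'}{\Delta}.
\end{equation}
So $i(\alpha,\cdot)$ is continuous, and differentiable at almost every (a.e.) $\Delta$. Lemma~\ref{lem:sandwich} below shows that $I_M$ is concave in $M$. So $i(\cdot,\Delta)$ is concave, and differentiable outside a countable set.

\begin{theorem}[snr I-MMSE relation]\label{thm:snr}
Fix $\alpha>0$. At every $\Delta$ where $i(\alpha,\cdot)$ is differentiable, $E:=\lim_{L\to\infty}E_L$ exists and
\begin{equation}\label{snr}
\frac{di}{d\Delta^{-1}}=\frac{\alpha B}{2}\,\frac{E}{1+E/\Delta}.
\end{equation}
\end{theorem}

This is \cite[Theorem~2.1]{BM}. Here it is a by-product of the proof of the main result.

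\begin{theorem}[$\alpha$ I-MMSE relation]\label{thm:alpha}
Fix any $\Delta>0$. At every $\alpha$ where $i(\cdot,\Delta)$ is differentiable, hence for all but countably many $\alpha$, $E=\lim_{L\to\infty}E_L$ exists and
\begin{equation}\label{alpha}
\frac{di}{d\alpha}=\frac B2\ln\Big(1+\frac E\Delta\Big).
\end{equation}
\end{theorem}

\begin{remark}
Theorem~2.3 of~\cite{BM} asserts~\eqref{alpha} for discrete priors and a.e.\ $\Delta$ and $\alpha$. Validity for all $\Delta$ is conjectured in \cite[Remark~2.4]{BM}. For $B=1$, \cite[Theorem~2]{RP} already covers every $\Delta$ and priors with a finite fourth moment. It also gives a rate of convergence, which we do not.
\end{remark}

\begin{remark}\label{rem:subseq}
The existence of $i$ serves only to state the results along the full sequence. Our proofs apply unchanged along any sequence of sizes $L$ on which $i_L$ converges pointwise.
\end{remark}

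Wherever both derivatives exist, \eqref{snr} and~\eqref{alpha} combine into the identity of~\cite{BM},
\[
\frac{2}{\alpha B}\frac{di}{d\ln(\Delta^{-1})}=1-\exp\Big(-\frac2B\frac{di}{d\alpha}\Big).
\]

\section{An entropy sandwich}
We reduce both theorems to three lemmas, whose proofs are given in sec.~\ref{sec:proofs}.

\subsection{The residual overlap}
The residual of the signal is the noise, $\br(\bS)=\bZ$. Call $\bZ':=\br(\bX)$ the residual of the posterior sample, and set
\[
Q:=\frac{\bZ\cdot\bZ'}{M},\qquad D:=\frac{\|\bX-\bS\|^2}{2L}.
\]
Given $(\bPhi,\bY)$, the vectors $\bS$ and $\bX$ are independent and have the same law (the Nishimori property). Together with the symmetry between the measurements, this gives
\begin{equation}\label{means}
\EE D=E_L,\qquad \EE Q=\EE[Z_MZ_M']=\EE[\langle Z'_M\rangle^2].
\end{equation}
It also shows that exchanging $\bS$ and $\bX$ at fixed $(\bPhi,\bY)$ preserves the joint law. The exchange swaps $\bZ$ and $\bZ'$, so
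\begin{equation}\label{swap}
(\bPhi,\bX,\bZ')\ \text{ has the law of }\ (\bPhi,\bS,\bZ).
\end{equation}
Since $|Q|\le(\|\bZ\|^2+\|\bZ'\|^2)/(2M)$ and $D\le(\|\bS\|^2+\|\bX\|^2)/L$, Jensen's inequality yields
\begin{equation}\label{moments}
\EE[Q^4]\le\EE[Z_1^8],\qquad \EE[D^2]\le4\,\EE\|\bS_1\|^4 .
\end{equation}

\subsection{The two entropy bounds meet}
We start with the noise variances at which $i$ is differentiable.

\begin{theorem}[$\alpha$ I-MMSE relation for a.e.\ $\Delta$]\label{thm:weak}
Suppose that $i(\alpha,\cdot)$ is differentiable at $\Delta$. Then $E=\lim_{L\to\infty}E_L$ exists at $(\alpha,\Delta)$, and for all $\alpha'>0$,
\begin{equation}\label{tangent}
i(\alpha',\Delta)\le i(\alpha,\Delta)+(\alpha'-\alpha)\frac B2\ln\Big(1+\frac E\Delta\Big).
\end{equation}
In particular \eqref{alpha} holds if $di/d\alpha$ exists.
\end{theorem}

For fixed $L$ and $\Delta$, let $\delta_m:=I_m-I_{m-1}$ be the information added by the $m$-th measurement.

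\begin{lemma}[Entropy bounds]\label{lem:sandwich}
The sequence $\delta_m$ is non-increasing, and
\begin{equation}\label{sandwich}
\delta_M\ge\frac12\ln\frac1{\EE Q},\qquad \delta_{M+1}\le\frac12\ln\Big(1+\frac{E_L}\Delta\Big).
\end{equation}
\end{lemma}

\begin{lemma}[Exact identity]\label{lem:identity}
For all $L$, $M\ge1$ and $\Delta>0$,
\[
\EE[Q(\Delta+D)]=\Delta .
\]
\end{lemma}

\begin{lemma}[Concentration of $Q$]\label{lem:conc}
If $i(\alpha,\cdot)$ is differentiable at $\Delta$, then $\EE[(Q-q)^2]\to0$, where
\begin{equation}\label{q}
q:=1+\frac{2\Delta}{\alpha B}\frac{di}{d\Delta}=1-\frac{2}{\alpha B\Delta}\frac{di}{d\Delta^{-1}}.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:snr} and~\ref{thm:weak}]
By Lemmas~\ref{lem:identity} and~\ref{lem:conc}, \eqref{means}, \eqref{moments} and Cauchy-Schwarz,
\[
q(\Delta+E_L)-\Delta=\EE[(q-Q)(\Delta+D)]\longrightarrow0 .
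\]
Hence $q>0$, the limit $E$ exists, and $1/q=1+E/\Delta$. Inserting this in~\eqref{q} gives~\eqref{snr}.

As $\EE Q\to q$, both bounds in~\eqref{sandwich} tend to $\frac12\ln(1+E/\Delta)$. Let $M'=\lfloor\alpha'N\rfloor$. Since $\delta_m$ is non-increasing,
\[
I_{M'}-I_M\le
\begin{cases}
(M'-M)\,\delta_{M+1}&\text{if }M'\ge M,\\
(M'-M)\,\delta_{M}&\text{if }M'\le M.
\end{cases}
\]
Apply~\eqref{sandwich}, divide by $L$ and let $L\to\infty$ to get~\eqref{tangent}.
\end{IEEEproof}

This already gives~\eqref{alpha} for a.e.\ $\Delta$ and $\alpha$, which is the statement of~\cite{BM}.

\subsection{Proof of Theorem~\ref{thm:alpha}: reaching every $\Delta$}
Fix $\Delta$ and an $\alpha$ at which $i(\cdot,\Delta)$ is differentiable. Theorem~\ref{thm:weak} applies at $(\alpha,\Delta')$ for a.e.\ $\Delta'$, and $E(\alpha,\Delta')$ is bounded and non-decreasing in $\Delta'$. Let $E_-$ and $E_+$ be its limits as $\Delta'\uparrow\Delta$ and $\Delta'\downarrow\Delta$. By the continuity~\eqref{lip}, inequality~\eqref{tangent} holds at $\Delta$ with either of them in place of $E$. Both therefore satisfy~\eqref{alpha}, and $E_-=E_+$. Since $E_L$ is monotone in $\Delta$,
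\[
E_-\le\liminf_{L\to\infty}E_L\le\limsup_{L\to\infty}E_L\le E_+ ,
\]
which proves the theorem.

\section{Proofs of Lemmas~\ref{lem:sandwich}, \ref{lem:identity} and~\ref{lem:conc}}\label{sec:proofs}
\subsection{Preliminaries}
We rely on four classical facts.

\subsubsection{Maximum entropy {\rm\cite{CT}}}
A real random variable $V$ satisfies $h(V)\le\frac12\ln(2\pi e\,\EE[V^2])$.

\subsubsection{Stam's inequality {\rm\cite{Stam,DCT}}}
A smooth positive density $f$ on $\mathbb{R}$ with finite variance and finite Fisher information $J(f):=\int(f')^2/f$ satisfies $h(f)\ge\frac12\ln(2\pi e/J(f))$.

\subsubsection{Gaussian integration by parts}
If $G\sim\mathcal N(0,\sigma^2)$ and $g$ is $C^1$ with $\EE|g'(G)|<\infty$, then $\EE[Gg(G)]=\sigma^2\EE[g'(G)]$.

\subsubsection{Efron-Stein inequality {\rm\cite[Theorem~3.1]{BLM}}}
Let $F$ be a square-integrable function of independent blocks of variables. Let $F_k$ be its value after block $k$ is replaced by an independent copy. Then $\mathrm{Var}(F)\le\sum_k\EE[(F_k-F)_+^2]$.

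The last fact gives the concentration of the free energy. For $B=1$, compare \cite[Lemma~11]{RP}.

\begin{lemma}[Free energy variance]\label{lem:var}
For fixed $\alpha$ and $\Delta$, $\mathrm{Var}(\ln\mathcal Z)=\mathcal O(L)$.
\end{lemma}
\begin{IEEEproof}
Put $F=-\ln\mathcal Z$. It is square-integrable because $0\le F\le\frac12\int P_0(d\bx)\|\br(\bx)\|^2$. It is a function of the $M+L$ independent blocks $Z_\mu$ and $(\bS_l,\bPhi_l)$, where $\bPhi_l\in\mathbb{R}^{M\times B}$ collects the columns that act on section $l$. Replacing block $k$ by a copy, marked with a tilde, changes $\br(\bx)$ into $\br(\bx)+\bu(\bx)$. With $\bu=\bu(\bX)$, Jensen's inequality gives
\[
F_k-F=-\ln\big\langle e^{-\bu\cdot\bZ'-\|\bu\|^2/2}\big\rangle\le\big\langle\bu\cdot\bZ'+\tfrac12\|\bu\|^2\big\rangle .
\]
By Efron-Stein it suffices to show that $\EE[(\bu\cdot\bZ')^2]$ and $\EE\|\bu\|^4$ are $\mathcal O(1)$.

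For the block $Z_\mu$, the only nonzero entry of $\bu$ is $\tilde Z_\mu-Z_\mu$, and the claim follows from~\eqref{swap}. For the block $(\bS_l,\bPhi_l)$,
\[
\sqrt\Delta\,\bu=\tilde\bPhi_l\tilde\bS_l-\tilde\bPhi_l\bX_l-\bPhi_l\bS_l+\bPhi_l\bX_l .
\]
Let $\bA\bv$ be any of these four products. By~\eqref{swap}, $(\bA,\bv)$ has the law of $(\bPhi_l,\bS_l)$, and $(\bA,\bZ')$ has the law of $(\bPhi_l,\bZ)$. With $c=M(M+2)/L^2=\mathcal O(1)$, we thus have
\[
\EE\|\bA\bv\|^4=c\,\EE\|\bS_1\|^4,\qquad\EE\|\bA^{\mathsf T}\bZ'\|^4=c\,B(B+2).
\]
Finally, $2(\bA\bv\cdot\bZ')^2\le\|\bv\|^4+\|\bA^{\mathsf T}\bZ'\|^4$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:sandwich}}
Extend~\eqref{model} by further independent rows and noise entries, and write $Y^m=(Y_1,\dots,Y_m)$. Conditioning on unused rows of $\bPhi$ has no effect. By~\eqref{MI} and the chain rule,
\begin{equation}\label{delta}
\delta_m=h(Y_m|Y^{m-1},\bPhi)-\tfrac12\ln(2\pi e\Delta).
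\end{equation}
Conditioning reduces entropy and the measurements are exchangeable, so $\delta_{m+1}\le\delta_m$.

Row $M+1$ is independent of $\bS-\langle\bX\rangle$, where $\langle\bX\rangle$ is computed from the first $M$ measurements. So $V:=Y_{M+1}-[\bPhi\langle\bX\rangle]_{M+1}$ has $\EE[V^2]=\Delta+E_L$, and
\[
h(Y_{M+1}|Y^M,\bPhi)\le h(V)\le\tfrac12\ln\big(2\pi e(\Delta+E_L)\big).
\]

Next, let $f$ be the density of $Y_M$ given $(Y^{M-1},\bPhi)$. It is the convolution of a law of finite variance with a Gaussian, so Stam's inequality applies. As a function of $Y_M$ it is proportional to $\mathcal Z$, whence $(\ln f)'(Y_M)=-\langle Z'_M\rangle/\sqrt\Delta$. By~\eqref{means}, $\EE J(f)=\EE Q/\Delta$. The inequalities of Stam and Jensen give
\[
h(Y_M|Y^{M-1},\bPhi)\ge\frac12\,\EE\ln\frac{2\pi e}{J(f)}\ge\frac12\ln\frac{2\pi e\Delta}{\EE Q}.
\]
By~\eqref{delta}, the last two displays are the bounds~\eqref{sandwich}.

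\subsection{Proof of Lemma~\ref{lem:identity}}
Regard $\langle\bX\rangle$ as a function of the independent variables $\bPhi,\bS,\bZ$. By~\eqref{residual}, the derivative of $-\|\br(\bx)\|^2/2$ in $\Phi_{\mu j}$ is $r_\mu(\bx)(x_j-S_j)/\sqrt\Delta$. Therefore
\[
\frac{\partial\langle X_j\rangle}{\partial\Phi_{\mu j}}=\frac1{\sqrt\Delta}\big\langle Z'_\mu(X_j-\langle X_j\rangle)(X_j-S_j)\big\rangle .
\]
Differentiation under the integral is allowed because $r_\mu e^{-\|\br\|^2/2}$ is bounded and $P_0$ has a second moment. Now use $\bZ-\bZ'=\bPhi(\bX-\bS)/\sqrt\Delta$ and integrate by parts in each $\Phi_{\mu j}$:
\begin{align*}
M(1-\EE Q)&=\EE[\bZ\cdot(\bZ-\bZ')]\\
&=\frac1{\sqrt\Delta}\sum_{\mu,j}\EE\big[\Phi_{\mu j}Z_\mu(\langle X_j\rangle-S_j)\big]\\
&=\frac M{L\Delta}\,\EE\big[Q\,(\bX-\langle\bX\rangle)\cdot(\bX-\bS)\big].
\end{align*}
Every term is integrable, being a product of at most four variables with finite fourth moments.

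Exchanging $\bS$ and $\bX$ leaves $Q$ and $\langle\bX\rangle$ unchanged, and turns the last scalar product into $(\bS-\langle\bX\rangle)\cdot(\bS-\bX)$. The average of the two scalar products is $\|\bX-\bS\|^2/2=LD$. Hence $1-\EE Q=\EE[QD]/\Delta$, as claimed.

\subsection{Proof of Lemma~\ref{lem:conc}}
For $|\epsilon|<1$, the vector $\bY_\epsilon:=\bY+\epsilon\sqrt\Delta\,\bZ$ follows the model~\eqref{model} with noise variance $\Delta_\epsilon:=(1+\epsilon)^2\Delta$. Let $f_\epsilon$ be its density given $\bPhi$. The variable $-\ln f_\epsilon(\bY_\epsilon)$ has mean $h(\bY_\epsilon|\bPhi)$, and its variance is $\mathcal O(L)$ by Lemma~\ref{lem:var}. By~\eqref{MI} we get, in probability,
\begin{equation}\label{aep}
-\frac{\ln f_\epsilon(\bY_\epsilon)}{M}\to\eta(\epsilon):=\frac{i(\alpha,\Delta_\epsilon)}{\alpha B}+\frac12\ln(2\pi e\Delta_\epsilon).
\end{equation}
By assumption $\eta$ is differentiable at $0$, and $\eta'(0)=q$.

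Fix $\epsilon\ne0$. Replacing $\bY$ by $\bY_\epsilon$ adds $\epsilon\bZ$ to every residual, so
\[
f_0(\bY_\epsilon)=f_0(\bY)\,\big\langle e^{-\epsilon MQ-\epsilon^2\|\bZ\|^2/2}\big\rangle .
\]
Consider the positive random variable
\[
W:=\frac{f_0(\bY)}{f_\epsilon(\bY_\epsilon)}\,e^{-\epsilon MQ-\epsilon^2\|\bZ\|^2/2}.
\]
Its bracket $\langle W\rangle=f_0(\bY_\epsilon)/f_\epsilon(\bY_\epsilon)$ is a likelihood ratio, and so $\EE W=1$. By Markov's inequality, $\ln W\le\ln M$ with probability at least $1-1/M$. Divide by $M$ and use~\eqref{aep} together with $\|\bZ\|^2/M\to1$. With probability tending to one,
\[
\epsilon\,Q\ge\eta(\epsilon)-\eta(0)-\epsilon^2 ,
\]
where a margin $\epsilon^2/2$ absorbs the vanishing terms.

Apply this to $\epsilon>0$ and to $-\epsilon$. With probability tending to one,
\[
\frac{\eta(\epsilon)-\eta(0)}\epsilon-\epsilon\le Q\le\frac{\eta(0)-\eta(-\epsilon)}\epsilon+\epsilon .
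\]
Both ends tend to $q$ as $\epsilon\to0$, so $Q\to q$ in probability. The fourth moment bound~\eqref{moments} turns this into convergence in mean square.

\section{Conclusion}
The proof explains why the two I-MMSE relations come together: both derivatives of the MI measure the limiting residual overlap $q=\Delta/(\Delta+E)$. It also shows where each hypothesis is needed. Lemma~\ref{lem:sandwich} uses Gaussian noise, but only asks the rows of $\bPhi$ to be i.i.d.\ and isotropic. Lemma~\ref{lem:identity} uses Gaussian entries, but allows the sections of the signal to be dependent. Their independence enters only in Lemma~\ref{lem:var}, and any bound $\mathrm{Var}(\ln\mathcal Z)=o(L^2)$ would serve equally well.

\end{document}
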